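# Proving Optimality with Disjunctive Cuts through the Incumbent

Claude

*Autonomous unpublished manuscript*

**Abstract** The Reverse Polar Cut Generating Linear Program (RP-CGLP) selects a disjunctive cut of minimum score, the ratio of its slack at a point $p$ to its violation at a fractional solution. An optimal solution looks like the ideal $p$, since the inequality proving its optimality then has score zero. We ask whether that inequality can be derived from cuts of score zero alone, which are known as primal cuts. For a bounded mixed 0–1 program with $q\ge2$ binary variables and an optimal vertex $p$, the answer depends on how many terms the disjunctions on the binary variables may have. In the worst case, with constants depending on the instance, the gap after $t$ rounds is $\Theta(1/t)$ with two terms and $2^{-\Theta(t)}$ with $3$ to $q$ terms, whereas $q+1$ terms close it in $q$ rounds. If the optimal 0–1 assignments have affine dimension $d\geq1$, then $\max\{3,d+1\}$ terms always close the gap in finitely many rounds, and fewer may not. Disjunctions with $q$ terms can fail even if we accept scores up to $1/8$ with respect to points of the current relaxation. We also give a finite primal cutting plane algorithm for bounded mixed 0–1 programs that uses at most $q+1$ terms per cut.

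**Keywords** cutting planes · lift-and-project · primal cuts · finite convergence

## 1 Introduction

Consider a Mixed Integer Linear Program (MILP) of the form $\min\{c^Tx : x\in P,\ x_B\in\{0,1\}^q\}$, where $P\subseteq[0,1]^q\times\mathbb R^{n-q}$ is a polytope, $B=\{1,\dots,q\}$, and $q\ge2$. Once an optimal solution $p$ has been found, it remains to prove the inequality $c^Tx\ge c^Tp$. Lift-and-project can always do so. By sequential convexification, $q$ rounds of cuts from the elementary splits $\{x_k=0\}\cup\{x_k=1\}$ give the convex hull of the feasible set (Balas, 1998; Balas et al., 1993).

That guarantee assumes that every cut is available, while a cut generator has preferences. Let an *$r$-term disjunction* $D$ be a list of polyhedra $D_i=\{x:A^ix\ge b^i\}$, $i=1,\dots,r$, that constrain only $x_B$ and together contain every $x$ with $x_B\in\{0,1\}^q$. For a relaxation $Q=\{x:\tilde Ax\ge\tilde b\}$, let $Q^D=\operatorname{conv}\bigcup_i(Q\cap D_i)$. To separate a point $\bar x$ from $Q^D$, Serra (2020) proposes the Reverse Polar Cut Generating Linear Program, which is parameterized by a point $p\in Q^D$:

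$$
\begin{array}{lll}
\min & \alpha^Tp-\beta\\
\text{s.t.} & \alpha=\tilde A^Tu^i+(A^i)^Tw^i,\quad \beta\le\tilde b^Tu^i+(b^i)^Tw^i,\quad u^i,w^i\ge0 & i=1,\dots,r\\
& \beta-\alpha^T\bar x=1.
\end{array}\tag{RP-CGLP}
$$

He shows that it ranks the cuts $\alpha^Tx\ge\beta$ by the ratio

$$\frac{\alpha^Tp-\beta}{\beta-\alpha^T\bar x},$$

which we call the *score*. He also points out that $p$ may lie on the boundary of $Q^D$, and he leaves the choice of $p$ open.

The incumbent solution is an obvious candidate. It belongs to $Q^D$ for every disjunction in every round, and it needs no further computation. With that choice, the cuts of score zero are those active at the incumbent, which are known as *primal cuts*. RP-CGLP returns one whenever one separates $\bar x$ from $Q^D$. Moreover, if $p$ is optimal, then the inequality that we want to prove is itself a primal cut. This raises our question: can that inequality be reached using only the cuts that RP-CGLP ranks best?

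### 1.1 Contribution

Let $p$ be an optimal solution that is a vertex of $P$. We show that primal cuts always close the gap in the limit, but that sequential convexification fails for them. The table gives the worst-case behavior when all primal cuts from disjunctions with at most $r$ terms are added in each round. Its last column applies when we also accept cuts of score at most $\zeta$ with respect to the initial LP optimum, as $\zeta\to0$.

| Terms | Gap after $t$ rounds of primal cuts | Rounds to close the gap with tolerance $\zeta$ |
|---|---|---|
| $r=2$ | $\Theta(1/t)$ | $\Theta(\zeta^{-1/2})$ |
| $3\le r\le q$ | $2^{-\Theta(t)}$ | $\Theta(\log(1/\zeta))$ |
| $r\ge q+1$ | $0$ for $t\ge q$ | at most $q$ |

The upper bounds hold for every instance, with constants that depend on it. For each $q$, the lower bounds all hold on one instance with a single continuous variable. On that instance, $q$ terms never close the gap even if each cut may have score up to $1/8$ with respect to any point of the *current* relaxation.

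The obstruction comes from ties among optimal solutions. If their binary parts have affine dimension $d$, then the least number of terms that guarantees a finite proof by primal cuts is

$$r(d)=\begin{cases}2 & \text{if } d=0,\\ \max\{3,d+1\} & \text{if } d\ge1.\end{cases}\tag{1}$$

We also give a finite primal cutting plane algorithm that starts from any feasible vertex and solves one RP-CGLP with at most $q+1$ terms per cut. Finally, we exhibit the slow convergence in the usual cutting plane loop, with no restriction on scores. On a fixed instance with three variables, RP-CGLP with elementary splits needs more than $1/(2\varepsilon)$ rounds for certain interior points $p$ whose objective value is $\varepsilon$ away from the optimum. A point with a much worse objective value needs two.

### 1.2 Organization

Section 2 proves the upper bounds for primal cuts. Section 3 proves the lower bounds and compares the results with earlier work. Section 4 presents the finite algorithm, Section 5 considers positive scores and other choices of $p$, and Section 6 concludes.

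## 2 The Primal Closure

Unless stated otherwise, $p$ is an optimal solution and a vertex of $P$. A feasible MILP always has such a solution, because fixing $x_B$ to a binary vector defines a face of $P$. After complementing binary variables and translating continuous ones, we assume that $p=0$. Primal cuts then have the form $\alpha^Tx\ge0$, and

$$c^Tx\ge0\quad\text{for all } x\in P \text{ with } x_B\in\{0,1\}^q.\tag{2}$$

Fix $r\geq 2$. A *run* is a sequence $P=R_0\supseteq R_1\supseteq\cdots$ in which $R_{t+1}$ arises from $R_t$ by adding any set of inequalities, each valid for $R_t^D$ for some $D$ with at most $r$ terms. Its *gap* after $t$ rounds is $-\min\{c^Tx:x\in R_t\}$. The strongest run with primal cuts is the iterated *primal closure*

$$P_0=P,\qquad P_{t+1}=P_t\cap\bigcap_D\operatorname{cone}(P_t^D),$$

whose gap we denote by $g_r(t)$. Replacing each term by the convex hull of its binary assignments only strengthens a disjunction. Hence, finitely many disjunctions and cuts suffice in each round. Note also that $P_t$ does not depend on $c$.

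Let $C_t=\operatorname{cone}(P_t)$, with the convention $\operatorname{cone}(\emptyset)=\{0\}$. For every $D$ with at most $r$ terms, the definition implies that

$$\text{each } z\in C_{t+1}\text{ is a sum } z=\textstyle\sum_i z^i \text{ with } z^i\in\operatorname{cone}(P_t\cap D_i).\tag{3}$$

For $z\in C_0$, let $\gamma(z)=\min\{\lambda\ge0:z\in\lambda P\}$. This function is piecewise linear, subadditive and positively homogeneous, and $\gamma(z)\ge z_k$ for $k\in B$. Since $0$ is a vertex of $P$, some linear function $h$ is positive on $C_0\setminus\{0\}$. We scale it so that $h\ge\gamma$ on $C_0$, and we let $H=\max_{x\in P}h(x)$. Progress is measured by

$$\delta_t=\min\{\delta\ge0: c^Tx+\delta h(x)\ge0\text{ for all }x\in C_t\},$$

so that $g_r(t)\le H\delta_t$.

We also fix an exact penalty constant (see Raghavachari, 1969), which is a number $L\geq 0$ such that

$$c^Tx+L\sum_{k\in B}\min\{x_k,1-x_k\}\ge0\quad\text{for all }x\in P.\tag{4}$$

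It exists because the left-hand side is concave, (2) covers the vertices of $P$ with binary $x_B$, and the sum is positive at the other vertices.

Sequential convexification works because a point with $x_k=1$ can only be a convex combination of points with $x_k=1$. That is false for the conic combinations in (3), so a later split may undo an earlier one. The next proof charges this loss to a bounded potential.

**Theorem 1** *For $r\ge2$ and $t\ge q$,*
$$\delta_t\le\frac{L\,q(q-1)}{2(t-q+1)}.$$
*This holds even if only elementary splits are used.*

*Proof* For $z\in C_0$, let $\psi_k(z)=\min\{z_k,\gamma(z)-z_k\}\geq0$. Scaling (4) gives $-c^Tz\le L\sum_k\psi_k(z)$.

Take $x\in C_t$ and let $\mathcal Z_0=\{x\}$. For $\tau=1,\dots,t$, let $k_\tau\in B$ be congruent to $\tau$ modulo $q$. We obtain the multiset $\mathcal Z_\tau\subseteq C_{t-\tau}$ by replacing each $z\in\mathcal Z_{\tau-1}$ with the two vectors $z^0,z^1$ given by (3) for the split on $x_{k_\tau}$. The members of $\mathcal Z_\tau$ sum to $x$. Define
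$$\Gamma_\tau=\sum_{z\in\mathcal Z_\tau}\gamma(z),\qquad \Psi_k(\tau)=\sum_{z\in\mathcal Z_\tau}\psi_k(z).$$
Subadditivity and $\gamma\le h$ give $0\le\Gamma_0\le\dots\le\Gamma_t\le h(x)$.

For $k=k_\tau$, we have $z^0_k=0$ and $\gamma(z^1)=z^1_k$, and thus $\Psi_{k_\tau}(\tau)=0$. For every $k$,
$$\psi_k(z^0)+\psi_k(z^1)\le\min\{z_k,\ \gamma(z^0)+\gamma(z^1)-z_k\}\le\psi_k(z)+\gamma(z^0)+\gamma(z^1)-\gamma(z),$$
and thus $\Psi_k(\tau)\le\Psi_k(\tau-1)+\Gamma_\tau-\Gamma_{\tau-1}$. If $\tau\ge q$, then $k_\tau,\dots,k_{\tau-q+1}$ list all of $B$. Therefore,
$$-c^Tx\le L\sum_{k\in B}\Psi_k(\tau)\le L\sum_{i=0}^{q-1}(\Gamma_\tau-\Gamma_{\tau-i}).$$
When we add these inequalities for $\tau=q,\dots,t$, each increment of $\Gamma$ is counted at most $q(q-1)/2$ times. Hence, $-(t-q+1)\,c^Tx\le L\,h(x)\,q(q-1)/2$. □

A third term makes the convergence geometric. For $v\in\{0,1\}^q$ and $J\subseteq B$, let $\Delta_J(x,v)$ be the affine function that equals $\sum_{j\in J}|x_j-v_j|$ when $x_B\in[0,1]^q$, and let $\Delta=\Delta_B$.

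**Theorem 2** *If $r\ge3$, then there is an integer $N\geq1$, depending only on $P$ and $p$, such that $\delta_{t+N}\le\delta_t/2$ for all $t$.*

*Proof* We use the disjunction $\{x_B=0\}\cup\{\Delta(x,0)\ge1\}$ and, for each $v\in\{0,1\}^q$ and each $k$ with $v_k=1$, the disjunction
$$\{x_B=v\}\ \cup\ \{x_k=0\}\ \cup\ \{x_k=1,\ \Delta(x,v)\ge1\}.$$
In each of them, (2) gives $c^Tx\ge0$ on $P\cap D_1$, where $D_1$ is the first term. Consider the compact sets
$$Z=\{z\in C_0:h(z)=1\},\qquad Z_D=Z\cap\bigcup_{i\ge2}\operatorname{cone}(P\cap D_i).$$

No $z\in Z$ belongs to every $Z_D$. If $z_B=0$, then the first disjunction excludes it. Otherwise, let $v$ be the indicator of the support of $z_B$, and let $z_k$ be the smallest positive entry of $z_B$. Then $z$ is not a multiple of a point with $x_k=0$. If it is a multiple of some $x\in P$ with $x_k=1$, then $x_B=v$ and $\Delta(x,v)=0$. Thus, the disjunction for $(v,k)$ excludes $z$. By compactness, there is $\eta>0$ such that each $z\in Z$ is at Euclidean distance at least $\eta$ from all points of $Z_{D(z)}$, for some disjunction $D(z)$ in our finite list.

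Start a random walk with $N$ steps from any $z^*\in C_{t+N}\cap Z$. At a point $z$, apply (3) with $D(z)$ and move to $z^i/h(z^i)$ with probability $h(z^i)$. If $i=1$, the walk stops after this move and remains there. This walk is a martingale in $Z$, so its increments are orthogonal. Their squared lengths thus have an expected sum of at most $\rho^2$, where $\rho$ is the diameter of $Z$.

A trajectory that never stops makes $N$ moves of length at least $\eta$. The probability of never stopping is therefore at most $\rho^2/(N\eta^2)$, which is at most $1/2$ if $N\ge2\rho^2/\eta^2$. Such a trajectory ends in $C_t\cap Z$, where $-c^Tz\le\delta_t$. Every other trajectory ends at a point with $-c^Tz\le0$. Taking expectations gives $-c^Tz^*\le\delta_t/2$. □

We now turn to finite termination. Let $V^*$ be the set of binary parts of optimal solutions. Since $0\in V^*$, its affine hull is a linear space $W\subseteq\mathbb R^q$. Let $d=\dim W$.

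**Theorem 3** *If $r\ge r(d)$, with $r(d)$ as in (1), then $g_r(t)=0$ for some $t$.*

*Proof* We fix $P$ and $r$, and we use induction on $d$ over all objectives for which $0$ is optimal. Choose $\mu>0$ such that $c^Tx\ge\mu$ for every feasible $x$ with $x_B\notin V^*$.

If $d=0$, then $0$ is also optimal for the objective $c^Tx-(\mu/q)\sum_{j\in B}x_j$. By Theorem 1, that objective is at least $-\mu/q$ on some $P_t$. Hence, $c^Tx\ge0$ holds on $P_t\cap\{\sum_{j\in B}x_j\ge1\}$. It holds on $P_t\cap\{x_B=0\}$ by (2), and so it is valid for $P_{t+1}$.

Now let $d\ge1$. Choose $J=\{j_1,\dots,j_d\}\subseteq B$ such that the coordinate projection $W\to\mathbb R^J$ is bijective. Choose a linear function $\phi$ on $\mathbb R^q$ and $\varepsilon>0$ such that $\phi$ vanishes on $W$ and $\varepsilon\le|\phi(v)|<\mu$ for all $v\in\{0,1\}^q\setminus W$. A small generic function vanishing on $W$ will do.

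For $j\in J$, consider the two objectives $c^Tx\pm\phi(x_B)+\varepsilon x_j$. At a feasible point with $x_B\notin V^*$, they are positive. At a feasible point with $x_B\in V^*$, they equal $c^Tx+\varepsilon x_j\ge\varepsilon x_j$. Thus, $0$ is optimal for both, and their optimal assignments lie in $W\cap\{x_j=0\}$, which has dimension $d-1$. By induction, there is a $t$ such that
$$c^Tx\ge|\phi(x_B)|-\varepsilon x_j\qquad\text{for all }x\in P_t\text{ and } j\in J.$$
Let $j_2=j_1$ if $d=1$. It follows that $c^Tx\ge0$ holds on the intersection of $P_t$ with each of the $\max\{2,d\}$ terms
$$\{\phi(x_B)\ge\varepsilon x_{j_1}\},\qquad\{-\phi(x_B)\ge\varepsilon x_{j_2}\},\qquad\{x_{j_i}=0\}\ \text{ for }3\le i\le d.$$
These terms cover every binary vector outside $W$, as well as every binary vector in $W$ with a zero entry in $J$. Exactly one $w\in W$ has $w_j=1$ for all $j\in J$. If $w$ is binary, we add the term $\{x_B=w\}$, on which (2) applies. The result is a disjunction with at most $r(d)$ terms, and so $c^Tx\ge0$ is valid for $P_{t+1}$. □

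## 3 Lower Bounds and Related Work

Our main instance restricts to binary variables a well-known example for general integer variables (Cook et al., 1990; Li and Richard, 2008; Andersen et al., 2010):

$$\max\Big\{y:\ -1\le y\le x_j\ \ \forall j\in B,\quad y+\sum_{j\in B}x_j\le q,\quad x\in\{0,1\}^q\Big\}.\tag{E$_q$}$$

The convex hull of its feasible set is $[0,1]^q\times[-1,0]$. We take $p=(0,0)$, and we have $d=q$. Let $e$ denote the vector of ones and $e_j$ the $j$-th unit vector.

### 3.1 Disjunctions with Too Few Terms

Consider any run on (E$_q$). A valid inequality that does not bound $y$ from above holds on $[0,1]^q\times\mathbb R_+$, and we can ignore it. Every other cut can be written as $y\le f(x)$, where $f$ is affine and nonnegative on $[0,1]^q$. Its slack at $p$ is $f(0)$. For $x\in[0,1]^q$, we have

$$f(e)\min_jx_j\ \le\ f(x)\ \le\ f(0)+f(e).\tag{5}$$

The first inequality follows by writing $x=\lambda e+(1-\lambda)x'$ with $\lambda=\min_jx_j$ and $x'\in[0,1]^q$. The second follows from $f(x)+f(e-x)=f(0)+f(e)$.

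Let $a_t$ be the infimum of $f(e)$ over the constraints $y\le x_j$ and the cuts of the first $t$ rounds, so that $1=a_0\ge a_1\ge\cdots\geq 0$.

**Lemma 1** *Suppose that $a_t>0$. Then the gap of $R_t$ is at least $a_t/(1+a_t)$. Furthermore, if $y\le f(x)$ is valid for $R_t^D$, then*

*(i) $f(0)+f(e)\ge a_t/2$ if $D$ has at most $q$ terms; and*

*(ii) $f(0)+f(e)\ge a_t/(1+a_t)$ if $D$ has at most two terms.*

*Proof* Let $a=a_t$ and $s=a/(1+a)$. By (5), $R_t$ contains every $(x,y)$ with $x\in[0,1]^q$ and
$$0\le y\le\min\Big\{a\min_jx_j,\ q-\sum_jx_j\Big\}.$$
Since $a(1-s)=s$, it contains $\big((1-s)e+sv,\ s\big)$ for every binary $v\ne e$. That proves the bound on the gap.

For (i), two of the $q+1$ vectors $e,e-e_1,\dots,e-e_q$ lie in the same term, and so does their midpoint $x$. We have $\min_jx_j\ge1/2$ and $q-\sum_jx_j\ge1/2$. Hence, $(x,a/2)\in R_t^D$ and $f(x)\ge a/2$, and we apply (5).

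For (ii), suppose first that $e$ shares a term with a binary $v\ne e$. Then $f((1-s)e+sv)\ge s$, and we apply (5). Otherwise, the other term contains $e_1$ and $e-e_1$, and thus $e/2$. In that case, $f(0)+f(e)=2f(e/2)\ge a$. □

**Theorem 4** *Consider a run on (E$_q$) with $p=(0,0)$.*

*(a) With primal cuts and $r=2$, the gap after $t$ rounds is at least $1/(t+2)$.*

*(b) With primal cuts and $r\le q$, it is at least $2^{-t-1}$.*

*(c) If $r\le q$ and each cut added to $R_t$ has score at most $1/8$ with respect to some point of $R_t$ that it separates, then it is at least $4^{-t}/2$.*

*Proof* Primal cuts have $f(0)=0$. In case (a), Lemma 1 gives $1/a_{t+1}\le1/a_t+1$, and thus $a_t\ge1/(t+1)$. In case (b), it gives $a_t\ge2^{-t}$.

In case (c), we show by induction that $a_t\ge4^{-t}$ and that $f(0)\le f(e)$ for all inequalities in the definition of $a_t$. Both claims hold for $t=0$. If they hold for $t$, then (5) implies that $y\le2a_t$ on $R_t$. A new cut $y\le f(x)$ is thus violated by at most $2a_t$ on $R_t$, and the bound on its score gives $f(0)\le a_t/4$. By Lemma 1(i), $f(e)\ge a_t/4\ge f(0)$.

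In all three cases, the bound on the gap follows from Lemma 1. □

**Corollary 1** *For all $q\ge2$ and $1\le d\le q$, there is an instance with these parameters on which primal cuts with fewer than $r(d)$ terms never close the gap.*

*Proof* Binary variables that the constraints fix to zero can be added without effect. Hence, for $d\ge2$ we can use (E$_d$) and Theorem 4(b). For $d=1$, take $p=0$ in
$$\max\{y:\ y\ge-1,\ \ y\le2x_1-x_2,\ \ y\le2x_2-x_1,\ \ y\le4-2x_1-2x_2,\ \ x\in\{0,1\}^2\}.$$
Here $V^*=\{0,e\}$, and $(v,-1)$ is feasible for every binary $v$. A primal cut that is not implied by $x\ge0$ therefore has the form $y\le m^Tx$ with $m_1,m_2\ge-1$ and $m^Te\ge0$.

Suppose that the finitely many such cuts describing $P_t$ all have $m^Te>0$. For small $s>0$, the polytope $P_t$ then contains $(e/2,s)$, so its gap is positive. It also contains $((1-s)e+sv,\,2s)$ for each binary $v\ne e$.

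Now consider a new cut with $m^Te=0$, which implies $m_1,m_2\le1$. If $e$ shares a term with some binary $v\neq e$, then $m^Tv\ge2$, which is impossible. Otherwise, the other term contains $e/2$, and we get $0\ge s$. Hence, all cuts of the next round also have $m^Te>0$. □

The value $r(0)=2$ cannot be lowered either, since a single term yields no cuts.

Breaking the ties restores finiteness, but the proof may remain long. If we maximize $y-\theta\sum_jx_j$ in (E$_q$) with $\theta>0$, then $p$ is the only optimum. With two-term primal cuts, the point $(e/2,a_t/2)$ shows that the gap stays positive while $t+1<1/(q\theta)$. That number of rounds can be exponential in the encoding length of $\theta$.

### 3.2 Pure 0–1 Programs

The continuous variable is essential above. In a pure 0–1 program with integral $c$, Theorem 1 eventually brings the gap below 1, and then the split $\{c^Tx\le-1\}\cup\{c^Tx\ge0\}$ closes it. Elementary splits can nevertheless fail.

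**Proposition 1** *Let $\ell(x)=x_1+x_2-x_3-x_4$. On $\max\{\ell(x):\ell(x)\le1/2,\ x\in\{0,1\}^4\}$ with $p=0$, primal cuts from elementary splits never close the gap.*

*Proof* The cone $\{x\ge0:\ell(x)=0\}$ is generated by the feasible solutions $e_i+e_j$ with $i\in\{1,2\}$ and $j\in\{3,4\}$. Suppose that a nonzero primal cut is active at a point of this cone with four positive entries. Then it is active on the whole hyperplane $\ell(x)=0$. Since $e_3$ is feasible, the cut is $\ell(x)\le0$ up to scaling.

Suppose that $\ell(x)\le0$ is not among the finitely many cuts of the first $t$ rounds. Then all those cuts are strict at $(1,\frac12,\frac34,\frac34)$. Increasing $x_2$ slightly gives a point of the relaxation with $x_1=1$ and $\ell(x)>0$. Hence, the gap is positive, and the split on $x_1$ does not yield $\ell(x)\le0$. The other splits are handled in the same way, using $(\frac12,1,\frac34,\frac34)$, $(\frac34,\frac34,1,\frac12)$ and $(\frac34,\frac34,\frac12,1)$. The claim follows by induction. □

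### 3.3 Related Work

Finite primal cutting plane algorithms for pure integer programs go back to Young (1968) and Glover (1968), and they were revisited by Letchford and Lodi (2002) and Dey and Richard (2009). Letchford and Lodi (2003a) and Eisenbrand et al. (2003) study the complexity of finding one primal cut. For mixed 0–1 programs, Letchford and Lodi (2003b) obtain a finite method by combining augmentation and cuts with branching. Balas and Kazachkov (2022) seek cuts that are active at the optimum of a fixed disjunction. We are not aware of earlier bounds on the number of terms or the convergence rate of primal disjunctive cuts.

With *general* integer variables and unrestricted cuts, splits converge in the limit (Owen and Mehrotra, 2001; Del Pia and Weismantel, 2012) but need not terminate (Cook et al., 1990). The disjunctions needed for termination are studied by Jörg (2007), Li and Richard (2008), Andersen et al. (2010), and Dash and Günlük (2013). In particular, Jörg uses the midpoint argument of Lemma 1(i) to show that exponentially many terms may be needed. Those obstructions disappear when the variables are binary. Our results show that restricting the score brings an obstruction back, with a threshold that is linear in $d$.

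The formulation of Balas and Perregaard (2002) ranks cuts by the same score, and that of Conforti and Wolsey (2019) is closely related (Serra, 2020). Theorem 4 concerns only the score, so it does not depend on which formulation generates the cuts.

## 4 Cut Generation from the Incumbent

In this section, $p$ is any vertex of $P$ with binary $p_B$, and coordinates are again chosen so that $p=0$. For a nonempty $S\subseteq B$, we use the disjunction with $|S|+1$ terms

$$D(S):\qquad\bigcup_{j\in S}\{x_j=0\}\ \cup\ \{x_j=1\ \ \forall j\in S\}.$$

We keep a pool of cuts, each labeled by the set $S$ that produced it. Let $R$ be $P$ with all cuts of the pool. Let $R_S$ be $P$ with only those cuts whose labels are proper subsets of $S$. Restricting the rows in this way adapts the device that Balas et al. (1993) use to make their algorithm finite. Starting from an empty pool, we repeat the following steps.

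1. If $p$ minimizes $c^Tx$ over $R$, stop. Otherwise, find any vertex $\bar x$ of $R$ that is adjacent to $p$ and has $c^T\bar x<c^Tp$.
2. If $\bar x_B$ is binary, replace $p$ with $\bar x$, empty the pool, and change coordinates accordingly.
3. Otherwise, let $S=\{j\in B:\bar x_j>0\}$. Find a basic optimal solution of RP-CGLP for $R_S$, $D(S)$, $\bar x$ and $p$, and add its cut to the pool with label $S$.

**Lemma 2** *The RP-CGLP in Step 3 is feasible and has optimal value zero.*

*Proof* Let $F=\{x:x_j=0\ \forall j\in B\setminus S\}$. We first show that every $x\in R_S\cap F$ lying in a term of $D(S)$ belongs to $R$. Consider the cuts in the order of their generation. Those with label $S'\subsetneq S$ hold at $x$ by the definition of $R_S$. For any other label $S'$, the point $x$ lies in a term of $D(S')$, because either $S'=S$ or $x_j=0$ for some $j\in S'\setminus S$. Since $x$ satisfies all earlier cuts, it also satisfies this one.

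Suppose now that $\bar x=\sum_i\lambda_ix^i$, where $\lambda_i>0$ and each $x^i\in R_S$ lies in a term of $D(S)$. Binary coordinates are nonnegative, so $x^i\in F$, and thus $x^i\in R$. Since $[0,\bar x]$ is an edge of $R$, we have $x^i=\theta_i\bar x$ with $\theta_i\in[0,1]$, and some $\theta_i$ is positive. That $x^i$ is positive on all of $S$, so it lies in the last term of $D(S)$. Then $\theta_i\bar x_j=1$ for all $j\in S$, which makes $\bar x_B$ binary, a contradiction.

Hence, $\bar x\notin\operatorname{cone}(R_S^{D(S)})$, and some inequality $\alpha^Tx\ge0$ that is valid for this cone has $\alpha^T\bar x=-1$. □

**Theorem 5** *The algorithm stops with an optimal solution after finitely many iterations, using only primal cuts from disjunctions with at most $q+1$ terms. Moreover, if $p$ is an optimal vertex, then $g_{q+1}(q)=0$.*

*Proof* The cuts are primal by Lemma 2. For binary $v$, the faces of $R$ and $P$ defined by $x_B=v$ coincide. Hence, each new $p$ is a vertex of $P$ with a smaller objective value, and Step 2 occurs finitely often.

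Suppose that Step 3 occurs infinitely often for the last $p$. Let $S$ be inclusion-wise minimal among the labels used infinitely often. From some iteration on, the system describing $R_S$ no longer changes. Without its normalization constraint, RP-CGLP then defines a fixed pointed polyhedral cone, and each basic solution lies on an extreme ray of that cone. Only finitely many cuts can thus arise, up to scaling. None is repeated, since each separates a point of $R$. This is a contradiction.

If $p$ is optimal from the start, then it never changes. By induction on $|S|$, a cut with label $S$ is valid for $P_{|S|}$ when $r=q+1$. The final $R$ therefore contains $P_q$. □

By Theorem 4(b), no algorithm that uses only primal cuts and changes $p$ only to improve it can have this guarantee with at most $q$ terms.

## 5 Parameterizing the Score

### 5.1 Accepting Positive Scores

Theorem 4(c) measures violation in the current relaxation, so the slack that it permits shrinks with the gap. A more lenient rule measures violation at an optimal solution $\bar x$ of the initial LP. Let $p=0$ be an optimal vertex again, and assume that $G=-c^T\bar x>0$. For $0<\zeta\le1$, call a cut *admissible* if it is primal or if it separates $\bar x$ with score at most $\zeta$. Let $T_r(\zeta)$ be the least number of rounds in which admissible cuts with at most $r$ terms close the gap.

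**Theorem 6** *For each fixed instance, as $\zeta\to0$, we have $T_2(\zeta)=O(\zeta^{-1/2})$ and $T_r(\zeta)=O(\log(1/\zeta))$ for $r\ge3$. On (E$_q$), the first bound is tight, and so is the second for $3\le r\le q$.*

*Proof* Let $\delta^*=G/(2qH)$. Suppose that $c^Tx+\delta h(x)\ge0$ is valid for the current relaxation, where $0<\delta\le\delta^*$, and let $\sigma=\min\{\delta,\zeta\delta^*\}$. For $J\subseteq B$ and $v\in\{0,1\}^q$, consider
$$c^Tx+(\delta-\sigma)h(x)+\sigma H\,\Delta_J(x,v)\ge0.\tag{6}$$
Its slack at $p$ is at most $\sigma Hq\le\zeta G/2$, and its violation at $\bar x$ is at least $G-\delta Hq\ge G/2$. Hence, it is admissible.

For $J=B$, inequality (6) follows from the split $\{\Delta(x,v)\le0\}\cup\{\Delta(x,v)\ge1\}$. We use (2) on the first term and $h\le H$ on the second. Given (6) for a set $J$ and all $v$, the elementary split on $k\in J$ yields (6) for $J\setminus\{k\}$ and all $v$. A block of $q+1$ rounds thus reaches $J=\emptyset$, which replaces $\delta$ with $\delta-\sigma$.

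For $r\ge3$, Theorem 2 reaches $\delta\le\zeta\delta^*$ in $O(\log(1/\zeta))$ rounds of primal cuts, and one block finishes. For $r=2$, Theorem 1 reaches $\delta\le\sqrt\zeta\,\delta^*$ in $O(\zeta^{-1/2})$ rounds, and $\lceil\zeta^{-1/2}\rceil$ blocks finish.

On (E$_q$), we have $G\le1$, so admissible cuts satisfy $f(0)\le\zeta$. For $r\le q$, Lemma 1(i) gives $a_{t+1}\ge a_t/2-\zeta$ while $a_t>0$. Therefore, $a_t\ge2^{-t}-2\zeta>0$ as long as $2^t<1/(2\zeta)$. For $r=2$, Lemma 1(ii) shows that $a_t\ge1/(2t+1)$ implies
$$a_{t+1}\ge\frac1{2t+2}-\zeta\ge\frac1{2t+3}\qquad\text{if }(2t+3)^2\le1/\zeta.$$
The gap is thus positive as long as $(2t+1)^2\le1/\zeta$. □

### 5.2 Choosing $p$ in the Usual Loop

So far we have imposed a restriction on scores. The *usual loop* has none. In each round, it solves the LP and picks a nonempty set of binary variables that are fractional at the optimum. For each of them, it adds an optimal cut of RP-CGLP for the elementary split on the current relaxation. It is known that loops with strong cuts need not terminate (see Basu et al., 2021, Remark 19, for general integer variables). Our interest is in the dependence on $p$.

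**Proposition 2** *Apply the usual loop to (E$_2$) with $p=(\pi,\pi,-\varepsilon)$, where $0<\pi\le1/2$ and $0\le\varepsilon<1$. For any choice of variables, the gap after $t$ rounds is at least $2/(2t+3)$ as long as $t\varepsilon\le1/2$. In particular, the loop never stops if $\varepsilon=0$. With $p=(\frac34,\frac34,-\frac12)$ and all fractional variables used, two rounds close the gap.*

*Proof* We show by induction that the relaxation after $t$ rounds is
$$\{(x,y):\ x\in[0,1]^2,\ \ y\ge-1,\ \ ay\le x_1,\ \ by\le x_2,\ \ x_1+x_2+y\le2\}$$
for positive integers $a,b$ with $|a-b|\le1$ and $\max\{a,b\}=t+1$. Its unique optimum is $(2a,2b,2)/M$, where $M=a+b+1\leq 2t+3$.

By symmetry, it suffices to consider the split on $x_2$. That variable is fractional exactly when $b\le a$, in which case $a=t+1$. The disjunctive hull is the convex hull of the box $[0,1]^2\times[-1,0]$ and the point $(\frac a{a+1},1,\frac1{a+1})$. Apart from the bounds on the variables, its facets are
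$$ay\le x_1,\qquad(a+1)y\le x_2,\qquad y\le1-x_1.$$
Only the last two are violated, by $2(a+1-b)/M$ and $(a+1-b)/M$ respectively. Their slacks at $p$ are $\pi+(a+1)\varepsilon$ and $1-\pi+\varepsilon$. Hence, $(a+1)y\le x_2$ has the strictly smaller score if and only if
$$t\varepsilon<2-3\pi,\tag{7}$$
which holds whenever $t\varepsilon<1/2$.

Every valid inequality is a nonnegative combination of the facets and $0\ge-1$, all of which have positive slack at $p$. A facet with the strictly smallest score is therefore the only optimal cut. Adding it replaces $b$ with $a+1$, which completes the induction.

For $\pi=3/4$ and $t=0$, inequality (7) is strictly reversed. The first round then adds $y\le1-x_1$ and $y\le1-x_2$. In the second round, both disjunctive hulls equal the box, and the only violated facet is $y\le0$. □

In the slow runs above, each cut defines a facet of its disjunctive hull and is the only optimal cut of RP-CGLP. These are the properties that Serra (2020) suggests an ideal $p$ should have.

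## 6 Conclusion

We have determined how many terms are needed in the worst case to prove the optimality of a vertex $p$ of a bounded mixed 0–1 program with the cuts that RP-CGLP ranks best. Two terms close the gap at rate $1/t$, three terms close it geometrically, and $r(d)\le q+1$ terms close it exactly. The underlying reason is visible in (E$_2$). The short proof goes through the cut $y\le1-x_1$, which is far from $p$ when $p$ is near the origin and so has a poor score. A generator that aims at the incumbent must then either accept such cuts or use larger disjunctions.

Two questions remain open. We do not know the largest constant that can replace $1/8$ in Theorem 4(c). We also do not know whether the rate in Theorem 2 can be bounded in terms of $q$ alone, since our constant $N$ comes from a compactness argument.
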